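# Pan-Private Density Estimation with Relative Error in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pan-private streaming algorithm protects each user against an adversary who sees its output and, once, its memory. We study the memory needed to estimate the density of a stream, the fraction of a universe of $U$ users that appears in it. Sampling-based estimators have additive error, and the known sketches with relative error $\alpha$ pay a factor $\log U$ in space. We give an adaptive sampling procedure that satisfies pure user-level pan-privacy. On streams of length $T$, it replaces the factor $\log U$ by $\log(1/\alpha)$, and by $\log\log(1/\alpha)$ for constant privacy budget $\varepsilon$, at the cost of an additive term polylogarithmic in $U$ and $T$. We also prove a lower bound. For small $\alpha$ and $\varepsilon^2\log(1/\alpha)\le1$, the optimal memory is $\Theta(\varepsilon^{-2}\alpha^{-2}\log\frac1\alpha\log\frac1\beta)$ bits, where $\beta$ is the failure probability. For the remaining $\varepsilon\le 1$, our bounds differ by a factor $O(\log\log\frac1\alpha)$.

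**Keywords:** differential privacy; pan-privacy; streaming algorithms; space complexity

## 1 Introduction

Differential privacy [6] limits what the result of an analysis can reveal about any one individual. When data arrive as a stream, the memory of the analyzing algorithm also needs protection, since it may be stolen or subpoenaed. Pan-privacy [8] extends the guarantee to that memory.

A basic task in this model is to estimate the density $d$ of a stream of users. Dwork et al. [8] achieve additive error $\alpha$ by sampling $O(\varepsilon^{-2}\alpha^{-2}\log\frac1\beta)$ users. Digalakis, Karystinos and Garofalakis [4] improve the constants. They also propose an estimator, PPDS, that adapts its sampling rate to the stream.

Additive error is uninformative for sparse streams, and obtaining relative error from these bounds multiplies the sample size by $1/d^2$. The known remedy is to run all $\log U$ sampling rates in parallel [8, 15, 19]. Without privacy, this factor can be avoided altogether [2, 16]. We determine how much of it pan-privacy requires.

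**Outline & Contributions.** Put $B=\alpha^{-2}\log(1/\beta)$ and $\Delta=(\varepsilon^{-2}+\log\frac1\alpha)\log^2(UT/\beta)$. In the table, "relative" means error $\alpha\max\{d,n_0/U\}$, for a small-count threshold $n_0$ specified later.

| Estimator | Error | Bits, up to constants |
|---|---|---|
| Sampling [4, 8] | additive | $B/\varepsilon^2$, plus the sample |
| One table per rate (cf. [8, 15, 19]) | relative | $(B/\varepsilon^2)\log U$ |
| **Window** (Theorem 5.2) | relative | $(B/\varepsilon^2)\log\frac1\alpha+\Delta$ |
| **TwoScale** (Theorem 5.2) | relative | $(B/\varepsilon^4)\log\log\frac1\alpha+\Delta$ |
| **Lower bound** (Theorem 6.2) | relative | $(B/\varepsilon^2)\min\{\log\frac1\alpha,\ \varepsilon^{-2}\}$ |

For example, take $\varepsilon,\beta$ constant, $T=\mathrm{poly}(U)$ and $\alpha=U^{-1/10}$. The memory for relative error then drops from $\alpha^{-2}\log U$ to $\alpha^{-2}\log\log U$.

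Section 3 reviews the conventional construction and shows that the adaptive rule of PPDS is not pan-private. Section 4 gives a rule that is. Section 5 builds the two estimators on it, and Section 6 gives the lower bound. All proofs are in the Appendix.

## 2 System Models & Definitions

Throughout, $\log$ is the natural logarithm, and $0<\varepsilon\le1$, $0<\alpha\le1/400$, $0<\beta\le1/10$. The letter $C$ denotes sufficiently large absolute constants. A *sign* is an element of $\{-1,+1\}$.

### 2.1 The Streaming Model

A stream is a sequence $S\in(\{1,\dots,U\}\cup\{\bot\})^T$, where $\bot$ is an empty update. As in [4], $T$ is known in advance. Let $n_t$ be the number of distinct users in the first $t$ updates, and let $n=n_T$. The density is $d=n/U$.

An algorithm keeps a state, updates it with fresh coins at each step, and computes an output from the final state. Its *memory* is the number of bits in the state. Our algorithms keep their hash functions in the state.

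**Definition 2.1 (Accuracy).** An algorithm is $(\alpha,\beta,n_0)$-accurate if, on every stream, its output $\tilde n$ satisfies $|\tilde n-n|\le\alpha\max\{n,n_0\}$ with probability at least $1-\beta$.

When $n_0\le U$, this implies the additive guarantee $|\tilde n/U-d|\le\alpha$ of [4, Theorem 4.3].

### 2.2 Privacy Definition: Pan-Privacy

Two streams are *adjacent* if, for some user $u$, they differ only at positions where one has $u$ and the other has $\bot$. There may be any number of such positions. Replacing occurrences of one user by another takes two such moves.

**Definition 2.2 (Pan-privacy).** An algorithm is $\varepsilon$-pan-private if, for every $\tau\in\{0,\dots,T\}$, the pair formed by the state after step $\tau$ and the final output is $\varepsilon$-differentially private. That is, the probability of any event concerning this pair changes by a factor at most $e^\varepsilon$ between adjacent streams.

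The algorithm is not told $\tau$.

### 2.3 Related Work: Pan-Private Algorithms

Dwork et al. [8] introduced the model and the resampled noisy bits that we use, and they also treated multiplicative error. Mir et al. [18] obtained relative error from stable sketches. Pagh and Stausholm [19] gave a private sketch of $O(\varepsilon^{-2}\alpha^{-2}\log^2U)$ bits for $\beta=1/U$. Hehir, Ting and Cormode [15] improved its noise and its estimator. Both sketches store a noisy table for every sampling rate. The smaller private sketches of [3, 20] need secret hash functions, which an intruder would learn.

Geometric sampling levels go back to [11, 12]. Steering a fine estimator by a rough one is an idea of Kane, Nelson and Woodruff [16]. Our level selection is related to the sparse vector technique [9]. Noisy threshold tests were used for pan-private continual release in [7], and recently in [13], where only the outputs are protected.

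Lower bounds on the error of pan-private distinct counting appear in [1, 18]. Epasto, Lyu and Manurangsi [10] prove memory lower bounds for user-level privacy under continual release in turnstile streams. Our lower bound draws on the link between privacy and information cost in [17], and on the information-theoretic treatment of Gap-Hamming in [14].

## 3 Conventional Pan-Private Density Estimators

### 3.1 Noisy Tables

Set $\lambda=\varepsilon/10$. A *cell* holds a sign, initially random with mean $\lambda$. To *mark* a cell is to overwrite it with a fresh uniform sign. The laws of a marked and an unmarked cell are within a factor $e^{2\lambda}$ of each other. This is the randomized-response bit of [8].

Let $Q=\lceil\log_2U\rceil$, and let $n_0\le U$ be a power of two. Put $N_\ell=2^\ell n_0$ for the *levels* $0\le\ell\le\ell_{\max}$, where $N_{\ell_{\max}}=2^Q$. We hash users to $\{0,\dots,2^Q-1\}$ by a $k$-wise independent function, which takes $kQ$ bits to store.

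For each level $\ell$, cut the range $[2^{Q-\ell-1},2^{Q-\ell})$ into $n_0/2$ equal *slots*. A user lands in a given slot of level $\ell$ with probability $1/N_\ell$. For every hash function, a user lands in at most one slot over all levels.

A *table of level $\ell$* has one cell for each of the first $M\le n_0/2$ slots of that level. An arriving user marks the cell of its slot, if there is one. We also use *coarse* tables, in which $K$ consecutive slots share a cell. The *rate* $r$ of a cell is the probability that a user lands in it. The *reading* $F$ of a table is the average of its cells divided by $\lambda$.

**Lemma 3.1.** Suppose a table with $M$ cells of rate $r$ processes a fixed sequence whose set of users $D$ satisfies $r|D|\le4$. Let $q\ge2$ be even and $0<x\le1$. If $M\ge Cq/(\lambda x)^2$ and $k\ge Cq\log\frac{2}{\lambda x}$, then
$$\Pr\big[\,|F-(1-r)^{|D|}|>x\,\big]\le2^{-q}.$$

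To invert a reading, let $\mathrm{Inv}(y,r)=\log\bar y/\log(1-r)$, where $\bar y$ is the point of $[e^{-5},1]$ nearest to $y$. If $r\le1/8$ and $0\le ri\le4$, then $(1-r)^i\in[e^{-5},1]$, and hence
$$|\mathrm{Inv}(y,r)-i|\le e^5\,|y-(1-r)^i|/r. \tag{1}$$
So a table with $O(B/\varepsilon^2)$ cells gives relative error $\alpha$, provided that $N_\ell$ is comparable to $n$. The conventional estimator keeps a table for every level.

### 3.2 On Adapting the Level

PPDS [4] keeps a noisy sample and raises its level $L$ whenever the sample reaches size $m$. Each arrival of a qualifying user puts that user in the sample with probability $p_{\rm upd}>1/2$. This rule leaks.

**Example 3.2.** Let $2\le m\le U$. Consider the event that at the end $L=0$, the sample has $m-1$ members, and $u$ is not among them. On the all-$\bot$ stream it has some probability $\pi>0$ that does not depend on $T$. On the stream that repeats $u$, it has probability $\pi(1-p_{\rm upd})^T$, because a single insertion of $u$ would raise the level. The ratio is unbounded in $T$.

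The example persists without empty updates: let the first stream repeat another user $v$, and require $v$ to be in the sample. Thus the privacy claim of [4, Theorem 5.1] fails for PPDS as stated.

The difficulty is that *not* having advanced is itself an observation, and it accumulates over time. The usual sparse vector analysis handles this with a secret threshold, but here an intruder would read that threshold.

## 4 Pan-Private Level Selection

Our procedure, Clock, has a switch that disables advancing. The switch flips so rarely that it almost never affects accuracy. An intruder sees it at only one moment, so any long wait could be explained by the switch having been off. This puts a floor under the probability of waiting, and the floor suffices for pure privacy.

Set
$$\gamma=\frac{\beta}{20T},\qquad H=\log\frac1\gamma,\qquad \kappa=\frac{\lambda}{30H},\qquad m=\Big\lceil \frac{CH^2}{\lambda^2}\Big\rceil,$$
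and assume $n_0\ge2m$. Clock has its own hash function $g$, with independence $\lceil CH\log(1/\lambda)\rceil$.

> **Algorithm 1: Clock**
>
> Start with $L=0$, the switch on, and a fresh level-0 table of $m$ cells. At step $t$:
> 1. Flip the switch with probability $\gamma$.
> 2. Process $S_t$ in the table. Let $Y$ be the sum of its cells.
> 3. If the switch is on and $L<\ell_{\max}$, *advance* with probability
> $$p(Y)=\tfrac12\min\{1,\ e^{-\kappa(Y-\lambda m/2)}\}.$$
> To advance, increase $L$ by one and replace the table by a fresh table of the new level.

### 4.1 Analysis

Let $L_t$ be the level after step $t$. The *view at $\tau$* consists of the state of Clock after step $\tau$, including $g$, together with the entire sequence $L_1,\dots,L_T$.

**Theorem 4.1.** For every $\tau$, the view at $\tau$ is $3\lambda$-differentially private.

**Theorem 4.2.** On every stream, with probability at least $1-\beta/5$, all times $t$ satisfy
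$$n_t\le4N_{L_t}\qquad\text{and}\qquad N_{L_t}\le8\max\{n_t,n_0\}.$$

## 5 Proposed Pan-Private Density Estimators

Both estimators run Clock alongside their own tables, which use an independent hash function $h$ and independent coins. Each update goes first to the tables and then to Clock. Let $w=\lceil\log_2(64/\alpha)\rceil$, and give $h$ independence $\lceil C\log\frac1\beta\log\frac1{\alpha\lambda}\rceil$. A level $\le0$ counts as reached at the start. Given the table size $M$, let $n_0$ be the least power of two that is at least $2\max\{M,m\}$.

### 5.1 A Window of Levels

Users who arrived $w$ levels ago form only an $O(\alpha)$ fraction of the current count. A table can therefore be opened late.

> **Algorithm 2: Window**, with $M=\lceil CB/\lambda^2\rceil$
> 1. Create the level-$\ell$ table, with $M$ cells, when $L$ reaches $\ell-w$. Discard it when $L$ exceeds $\ell$.
> 2. At the end, let $\ell=L_T$ and $r=1/N_\ell$. Let $F$ be the reading of the level-$\ell$ table.
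> 3. Put $\tilde F=F+\mathrm{Laplace}(0,\frac{2}{\lambda^2M})$, and output $\mathrm{Inv}(\tilde F,r)$.

### 5.2 Using Two Resolutions

For most of its life, a table in Window is nearly unmarked. We can use a coarse table during that period and open a full table later. Users who appear in both periods must then be counted only once. We achieve this by multiplying the cells of the two tables, which costs a factor $\lambda$ in signal. The coarse table is noisy, but most of its noise cancels in a ratio.

Let $j=\lceil\log_2w\rceil$ and $K=2^j$. Note that $w\le K\le1/\alpha$.

> **Algorithm 3: TwoScale**, with $M$ the least power of two that is at least $CB/\lambda^4$
> 1. When $L$ reaches $\ell-w$, create a coarse level-$\ell$ table with $M/K$ cells, covering $M$ slots.
> 2. When $L$ reaches $\ell-j$, stop updating that table and create a fine table on the same $M$ slots. Discard both when $L$ exceeds $\ell$.
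> 3. At the end, let $\ell=L_T$ and $r=1/N_\ell$. For slot $c$, let $a_{p(c)}$ be its coarse cell and $b_c$ its fine cell. Let $F$ be the coarse reading, and let $W=\frac1{\lambda^2M}\sum_ca_{p(c)}b_c$.
> 4. Put $\tilde F=F+\mathrm{Laplace}(0,\frac{2K}{\lambda^2M})$ and $\tilde W=W+\mathrm{Laplace}(0,\frac{2K}{\lambda^3M})$.
> 5. Output $\mathrm{Inv}(\tilde F,Kr)+\mathrm{Inv}(\tilde W/\tilde F,r)$.

### 5.3 Analysis

We assume $U\ge n_0$, just as the sampling estimators need $U$ to be at least their sample size.

**Theorem 5.1.** Window and TwoScale are $\varepsilon$-pan-private.

**Theorem 5.2.** Both algorithms are $(\alpha,\beta,n_0)$-accurate, with the following parameters.

- Window has $n_0=O(\varepsilon^{-2}B+\varepsilon^{-2}\log^2\frac T\beta)$ and memory $O(\varepsilon^{-2}B\log\frac1\alpha+\Delta)$.
- TwoScale has $n_0=O(\varepsilon^{-4}B+\varepsilon^{-2}\log^2\frac T\beta)$ and memory $O(\varepsilon^{-4}B\log\log\frac1\alpha+\Delta)$.

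## 6 On the Optimality of the Estimators

To recognize returning users privately, an algorithm must hide what it learns about them behind randomness already in its state. Doing so uses up that randomness. We show that this happens at each of about $\log(1/\alpha)$ successive scales, and that the randomness must come from one early state. The main tool is the following lemma, in which $I$ denotes mutual information in nats.

**Lemma 6.1.** Let $a$ be a vector of independent Bernoulli$(\rho)$ bits, with $0<\rho\le1/2$. Let $\omega$ be a finite-valued message that is $\varepsilon$-differentially private with respect to changing one bit of $a$. Let $b$ be a uniform sign vector independent of $(a,\omega)$. Let a finite-valued $\sigma$ be generated from $(\omega,b)$ with fresh coins. Given all of these, draw independent signs $c_u$ with means $b_u(a_u-\rho)/(1-\rho)$. Then
$$I(c;\sigma)\le24\rho^2\varepsilon^2\,I(b;\sigma\mid\omega).$$

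**Theorem 6.2.** Let $n_0\ge1$ and $\min\{U,T\}\ge\max\{n_0,B\}/\alpha$. Every $\varepsilon$-pan-private, $(\alpha,\beta,n_0)$-accurate algorithm has memory
$$\Omega\big(\varepsilon^{-2}B\,\min\{\log(1/\alpha),\ \varepsilon^{-2}\}\big).$$
This holds even if its transitions depend on the time and on a free public random string.

The proof uses streams in which every user appears at most four times. It needs privacy of the state only under a change of a single update.

If $\log^2(UT/\beta)\le\alpha^{-2}/\log(1/\alpha)$, then $\Delta\le2\varepsilon^{-2}\alpha^{-2}$. Theorems 5.1, 5.2 and 6.2 therefore give the following.

**Corollary 6.3.** Assume this inequality and $\min\{U,T\}\ge n_0/\alpha$. Let $s^*$ be the least memory of an $\varepsilon$-pan-private, $(\alpha,\beta,n_0)$-accurate algorithm.

- If $\varepsilon^2\log\frac1\alpha\le1$ and $n_0\ge CB/\varepsilon^2$, then $s^*=\Theta(\varepsilon^{-2}B\log\frac1\alpha)$.
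- If $\varepsilon^2\log\frac1\alpha>1$ and $n_0\ge CB/\varepsilon^4$, then $\Omega(\varepsilon^{-4}B)\le s^*\le O(\varepsilon^{-4}B\log\log\frac1\alpha)$.

## 7 Conclusions

Adaptive sampling is compatible with pure pan-privacy, and it removes the universe size from the leading term of the memory needed for relative error. At high privacy, the remaining factor $\log(1/\alpha)$ is necessary.

Two gaps remain. One is the factor $\log\log(1/\alpha)$ at moderate privacy. The other is the term $\Delta$, which we have not shown to be necessary. It cancels our gain when $\alpha$ and $\beta$ are both constant, or when the stream is extremely long. We have not optimized constants or evaluated the estimators experimentally.

## References

1. V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.
2. J. Błasiok. Optimal streaming and tracking distinct elements with high probability. SODA 2018.
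3. C. Dickens, J. Thaler, D. Ting. Order-invariant cardinality estimators are differentially private. NeurIPS 2022.
4. V. Digalakis Jr, G. N. Karystinos, M. N. Garofalakis. Improved pan-private stream density estimation. arXiv:2111.08784.
5. D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. Random Structures & Algorithms, 1998.
6. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
7. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
8. C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.
9. C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
10. A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.
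11. P. Flajolet, G. N. Martin. Probabilistic counting algorithms for data base applications. JCSS, 1985.
12. P. Gibbons. Distinct sampling for highly-accurate answers to distinct values queries and event reports. VLDB 2001.
13. N. Gogate, K. Tomashevsky, S. Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.
14. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.
15. J. Hehir, D. Ting, G. Cormode. Sketch-Flip-Merge: mergeable sketches for private distinct counting. ICML 2023.
16. D. Kane, J. Nelson, D. Woodruff. An optimal algorithm for the distinct elements problem. PODS 2010.
17. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
18. D. Mir, S. Muthukrishnan, A. Nikolov, R. Wright. Pan-private algorithms via statistics on sketches. PODS 2011.
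19. R. Pagh, N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. ICDT 2021.
20. A. Smith, S. Song, A. Thakurta. The Flajolet–Martin sketch itself preserves differential privacy. NeurIPS 2020.

## Appendix

### A. Proofs for Section 3

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We use Hoeffding's inequality in moment form. For independent $X_i\in[-1,1]$, real $v_i$ and $q\ge2$,
$$\Big\|\sum_iv_i(X_i-\mathbb EX_i)\Big\|_q\le C\sqrt q\,\Big(\sum_iv_i^2\Big)^{1/2}. \tag{2}$$
It also holds when the $X_i$ indicate which bins are empty after balls are thrown independently. These indicators are negatively associated, so Hoeffding's bound applies to their sums with nonnegative weights [5]. For general weights, treat the positive and negative $v_i$ separately.

**Lemma A.1.** Consider cells each of which processes a fixed sequence of users, with rate times number of distinct users at most 4. Let $Z$ be a polynomial of degree at most two in their values, whose coefficients have absolute sum at most $A$, where $A\ge1$. Let $q$ be even and $0<x\le1$. Suppose $\|Z\|_q\le x$ under a fully random hash function. Then $\|Z\|_q\le2x$ under a $k$-wise independent one, provided $k\ge Cq\log(2A/x)$.

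*Proof.* The square of a sign is 1. So $Z^q$ is a combination, of total absolute weight at most $A^q$, of products of at most $2q$ distinct cells. Given the hash function, the cells are independent. A product of $i$ cells therefore has expectation $\lambda^i$ times the probability that none of them is marked.

None is marked exactly when each user $u$ hashes outside some fixed set $J_u$. The probabilities of these sets sum to at most $8q$. By the Bonferroni inequalities, the probability that none is marked lies between the inclusion–exclusion sums truncated at orders $k-1$ and $k$. These sums are the same under both hash distributions, and they differ by at most $(8q)^k/k!\le2^{-k}$. Hence the two values of $\mathbb EZ^q$ differ by at most $A^q2^{-k}\le x^q$. ∎

**Proof of Lemma 3.1.** First let the hash function be fully random, and let $\bar F$ be the fraction of unmarked cells. Applying (2) conditionally on the hash function gives $\|F-\bar F\|_q\le C\lambda^{-1}\sqrt{q/M}$. The version for empty bins gives $\|\bar F-(1-r)^{|D|}\|_q\le C\sqrt{q/M}$. For $M$ as in the statement, the sum is at most $x/4$.

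Lemma A.1, with $A=1+1/\lambda$, bounds the norm by $x/2$ under limited independence. Markov's inequality finishes the proof. ∎

### B. Proofs for Section 4

We draw the randomness in advance. It consists of an initial value for each cell of each level and, for each step $t$, a sign to be written if a cell is marked, a coin for the switch, and a uniform $\theta_t\in[0,1]$. A permitted advance occurs when $\theta_t<p(Y)$. *Epoch $\ell$* is the set of steps that begin with $L=\ell$.

**Proof of Theorem 4.1.** Let the adjacent streams differ in user $u$, and fix $g$. If $u$ lands in no cell, the two runs have the same law. Otherwise $u$ lands in exactly one cell, at some level $\ell$. The steps whose users land in other cells are the same in both streams. Condition on the signs drawn for those steps and on the initial values of all other cells.

*Step 1: isolating one epoch.* Fix a value of the view, which determines the epochs. The switch is on when each epoch begins, so the probability of the view is a product over the levels visited. Only the factor for level $\ell$ can depend on $u$, and we may assume that this level is visited.

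Let $\xi$ be the sequence of values of $u$'s cell, from its creation to the end of epoch $\ell$. Up to a multiplier that does not depend on $u$, the factor is $\mathbb E_\xi[\chi(\xi)\Gamma(\xi)]$, defined as follows.

- If $L_\tau=\ell$, then $\chi$ indicates that the cell has the viewed value at time $\tau$. Otherwise $\chi=1$.
- $\Gamma(\xi)$ is the probability, given $\xi$, of the prescribed advances and non-advances in the epoch. If $\tau$ is a step of the epoch, the event also includes the viewed position of the switch at $\tau$.

At time $\tau$ the cell is either marked or unmarked, so $\mathbb E\chi$ changes by a factor at most $e^{2\lambda}$ between the streams. The function $\Gamma$ is the same for both streams. It thus suffices to prove
$$\Gamma(\xi')\ge e^{-\lambda}\,\Gamma(\xi)\qquad\text{for all }\xi,\xi'. \tag{3}$$
This is trivial when $\ell=\ell_{\max}$, so assume $\ell<\ell_{\max}$.

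Let $p_t\le1/2$ be the value of $p(Y)$ at step $t$, and put $\eta_t=-\log(1-p_t)$. Let $f_t\in\{0,1\}$ indicate that the switch is on at step $t$. If the epoch ends with an advance at step $t_1$, then
$$\Gamma(\xi)=p_{t_1}A(\xi),\qquad A(\xi)=\mathbb E_f\Big[\mathbf 1_\Phi\exp\Big(-\sum_tf_t\eta_t\Big)\Big].$$
The sum runs over the steps of the epoch without an advance. The event $\Phi$ requires $f_{t_1}=1$ and, if $\tau$ is in the epoch, the viewed value of $f_\tau$. If the epoch has no advance, omit the factor $p_{t_1}$ and the requirement on $f_{t_1}$. If $\Phi$ is empty, (3) is trivial.

*Step 2: a floor for $A$.* Consider the switch path that is off throughout the epoch, except at the at most two steps where $\Phi$ requires it to be on. It has at most four flips, so its probability is at least $\gamma^4(1-\gamma)^T\ge\gamma^4/2$. Along this path, only step $\tau$ can contribute to the sum, so the exponential is at least $1/2$. Therefore $A(\xi)\ge\gamma^4/4\ge\gamma^5$ for every $\xi$.

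*Step 3: stability.* Replacing $\xi$ by $\xi'$ changes $Y$ by at most 2 at each step. It thus changes each $p_t$ by a factor at most $e^{2\kappa}$. For $p\le1/2$ and $\eta=-\log(1-p)$,
$$0\le\frac{d\log\eta}{d\log p}=\frac{p}{(1-p)\eta}\le2.$$
So each $\eta_t$ changes by a factor at most $e^{4\kappa}\le1+5\kappa$. By Jensen's inequality and Step 2,
$$A(\xi')\ge\mathbb E_f\Big[\Big(\mathbf 1_\Phi\,e^{-\sum_tf_t\eta_t(\xi)}\Big)^{1+5\kappa}\Big]\ge A(\xi)^{1+5\kappa}\ge e^{-25\kappa H}A(\xi).$$
Since $2\kappa+25\kappa H\le\lambda$, inequality (3) follows. ∎

**Proof of Theorem 4.2.** For $\ell<T$ and $0\le t_0<t\le T$, consider the table that level $\ell$ would hold at time $t$ if it had been created after step $t_0$. It is determined by the randomness drawn in advance. Let $D$ be the set of users in steps $t_0+1,\dots,t$. Each of the following events fails with probability at most $\beta/20$.

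1. The switch never flips.
2. No $\theta_t$ is below $\gamma$.
3. Every $\lceil2H\rceil$ consecutive steps include one with $\theta_t<1/2$.
4. For every such $(\ell,t_0,t)$ with $|D|\le2N_\ell$, the reading is within $1/10$ of $(1-1/N_\ell)^{|D|}$.

The first three bounds are union bounds over $T$ steps. For the fourth, apply Lemma 3.1 with $q=2\lceil3H\rceil$, so that $2^{-q}\le\gamma^3$, to each of the at most $T^3$ triples.

Assume all four events. Consider an epoch $\ell<\ell_{\max}$, and let $D$ be the set of users seen so far in it.

- While $|D|\le N_\ell/4$, we have $Y\ge0.65\lambda m$. Then $p(Y)\le e^{-0.15\kappa\lambda m}\le\gamma$, so there is no advance.
- While $N_\ell\le|D|\le2N_\ell$, we have $Y\le(e^{-1}+0.1)\lambda m<\lambda m/2$, so $p(Y)=1/2$.

The set $D$ grows by at most one user per step, and $\lceil2H\rceil\le n_0$. By event 3, the epoch therefore contains at most $2N_\ell$ distinct users. This also holds for $\ell_{\max}$, since $U\le N_{\ell_{\max}}$.

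Summing over epochs gives $n_t\le4N_{L_t}$. If $L_t\ge1$, the completed epoch $L_t-1$ had more than $N_{L_t}/8$ distinct users. If $L_t=0$, then $N_{L_t}=n_0$. ∎

### C. Proofs for Section 5

**Proof of Theorem 5.1.** Reveal the view of Clock at $\tau$, at a cost of $3\lambda$ by Theorem 4.1. The remaining tables depend on Clock only through the sequence of levels. This sequence fixes when each table is created, frozen and discarded.

Fix $h$. The differing user lands in at most two cells: one coarse cell and one fine cell inside it. Condition on the coins of all other cells. At time $\tau$, the user's cells that are in memory are independent, and each is either marked or unmarked. Their joint law changes by a factor at most $e^{4\lambda}$.

In TwoScale, any change to the final values of these cells moves $F$ by at most $2K/(\lambda M)$. It affects at most $K$ terms of $W$, so it moves $W$ by at most $2K/(\lambda^2M)$. Hence the conditional densities of $(\tilde F,\tilde W)$, over all histories of the two cells, are within a factor $e^{2\lambda}$ of one another. In Window the same holds for $\tilde F$ alone.

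The output is a function of these noisy quantities and $L_T$. The total privacy loss is at most $3\lambda+4\lambda+2\lambda\le\varepsilon$. ∎

**Proof of Theorem 5.2.**

*Memory.* Window holds at most $w+1$ tables of $M$ bits. TwoScale holds at most $w+1$ coarse tables of $M/K$ bits and $j+1$ fine tables, for a total of $O(M\log w)$ bits. The rest of the state, namely Clock and the hash function $h$, takes
$$O\big(m+H\log\tfrac1\lambda\log U+\log\tfrac1\beta\log\tfrac1{\alpha\lambda}\log U\big)=O(\Delta)$$
bits.

*Setup for accuracy.* Condition on a run of Clock that satisfies Theorem 4.2. This does not affect $h$ or the coins of the other tables. Let $\ell=L_T$, $N=N_\ell$ and $r=1/N$.

The users missed by the level-$\ell$ tables all arrived by the time $L$ reached $\ell-w$. There are at most $4\cdot2^{-w}N\le\alpha N/16$ of them. Since $N\le8\max\{n,n_0\}$, it suffices to estimate the number of remaining users within $\alpha N/16$.

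Put $\delta=e^{-10}/128$, and let $q$ be the least even integer that is at least $\log_2(8/\beta)$. A Laplace variable exceeds $q$ times its scale in absolute value with probability $e^{-q}$. By the choice of $M$, and since $K\le1/\alpha$, each added noise is at most $\delta\alpha$ in absolute value, except with probability $2^{-q}$.

*Window.* The set $D$ of users processed by the table has $r|D|\le4$. By Lemma 3.1, $|\tilde F-(1-r)^{|D|}|\le2\delta\alpha$, except with probability $2\cdot2^{-q}$. By (1), the error is at most $2e^5\delta\alpha N\le\alpha N/16$.

*TwoScale.* Let $D_1$ and $D_2$ be the sets of users processed by the coarse and fine tables. Theorem 4.2 gives $Kr|D_1|\le4$ and $r|D_2|\le4$. Put
$$\nu=(1-Kr)^{|D_1|},\qquad\mu=(1-r)^{|D_2\setminus D_1|}.$$
Lemma 3.1 gives $|F-\nu|\le\delta\alpha\sqrt K$, except with probability $2^{-q}$. We next show that
$$Z=W-\mu F=\frac1{\lambda M}\sum_ca_{p(c)}\Big(\frac{b_c}\lambda-\mu\Big)$$
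is small, starting with a fully random $h$.

Let $x_c$ indicate that no user of $D_2\setminus D_1$ lands in slot $c$. Let $y_c$ indicate the same for $D_2\cap D_1$. Then $\mathbb E[b_c\mid h]=\lambda x_cy_c$ and $\mathbb Ex_c=\mu$. The identity
$$\frac{b_c}\lambda-\mu=\Big(\frac{b_c}\lambda-x_cy_c\Big)+y_c(x_c-\mu)-\mu(1-y_c)$$
splits $Z$ correspondingly as $Z_1+Z_2-\mu Z_3$.

- For $Z_1$, condition on $h$ and the coarse table. Then (2) gives $\|Z_1\|_q\le C\lambda^{-2}\sqrt{q/M}$.
- For $Z_2$, condition on the restriction of $h$ to $D_1$ and on the coarse table. This fixes every $a_p$ and $y_c$, and is independent of the $x_c$. The empty-bin version of (2) gives $\|Z_2\|_q\le C\lambda^{-1}\sqrt{q/M}$.
- Write $Z_3=\frac1{\lambda M}\sum_pi_pa_p$, where $i_p=\sum_{c:\,p(c)=p}(1-y_c)\le K$. If $i_p>0$, then cell $p$ was marked, so $a_p$ is uniform given $h$. With $J=\sum_pi_p$ we have $\sum_pi_p^2\le KJ$. Applying (2) conditionally on $h$ gives
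$$\|Z_3\|_q\le\frac{C\sqrt q}{\lambda M}\big(K\|J\|_q\big)^{1/2}.$$
Here $\mathbb EJ\le Mr|D_1|\le4M/K$. By (2) and $qK^2\le M$, we get $\|J\|_q\le4M/K+C\sqrt{qM}=O(M/K)$. Thus $\|Z_3\|_q=O(\lambda^{-1}\sqrt{q/M})$.

By the choice of $M$, these bounds give $\|Z\|_q\le\delta\alpha/4$. Lemma A.1, with $A=2/\lambda^2$, gives $\|Z\|_q\le\delta\alpha/2$ for the actual hash function. So $|Z|\le\delta\alpha$, except with probability $2^{-q}$.

Altogether, except with probability $4\cdot2^{-q}\le\beta/2$,
$$|\tilde F-\nu|\le2\delta\alpha\sqrt K,\qquad|\tilde W-\mu\tilde F|\le3\delta\alpha.$$
Since $\nu\ge e^{-5}$ and $\alpha\sqrt K\le1$, we have $\tilde F\ge e^{-5}/2$. Hence $|\tilde W/\tilde F-\mu|\le6e^5\delta\alpha$.

Apply (1) to both terms of the output, noting that $Kr\le1/8$. The output differs from $|D_1|+|D_2\setminus D_1|=|D_1\cup D_2|$ by at most
$$2e^5\delta\alpha N/\sqrt K+6e^{10}\delta\alpha N\le\alpha N/16.$$
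Including the failure of Clock, each algorithm fails with probability at most $\beta/5+\beta/2<\beta$. ∎

### D. Proofs for Section 6

For a uniform sign $X$ and any random variable $V$, Pinsker's inequality and the bound of relative entropy by $\chi^2$-divergence give
$$\tfrac12\,\mathbb E\big[\mathbb E[X\mid V]^2\big]\le I(X;V)\le\mathbb E\big[\mathbb E[X\mid V]^2\big]. \tag{4}$$

**Proof of Lemma 6.1.** The $c_u$ are independent uniform signs. The prefix $c_{<u}$ is generated from $(a_{<u},b_{<u})$ with fresh coins. The chain rule, data processing and (4) give
$$I(c;\sigma)=\sum_uI(c_u;\sigma,c_{<u})\le\sum_u\mathbb E\big[\mathbb E[c_u\mid\sigma,b_{<u},a_{-u}]^2\big]. \tag{5}$$

Fix $u$ and $a_{-u}$. Let $P_0,P_1$ be the laws of $(\omega,b,\sigma)$ given $a_u=0$ and $a_u=1$, and let $P=(1-\rho)P_0+\rho P_1$. Write $\mathbb E_0,\mathbb E_1,\mathbb E$ for the corresponding expectations. Given $\omega$, the pair $(b,\sigma)$ is independent of $a$. So privacy gives $P_1=(1+\varphi(\omega))P_0$, with $\varphi^2\le(e^\varepsilon-1)^2\le3\varepsilon^2$.

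Put $V=(\sigma,b_{<u})$. The mean of $c_u$ is $b_u$ when $a_u=1$, and $-b_u\rho/(1-\rho)$ when $a_u=0$. For each value $v$, it follows that
$$\mathbb E[c_u\mathbf 1_{V=v}]=\rho\,(\mathbb E_1-\mathbb E_0)[b_u\mathbf 1_{V=v}]=\rho\,\mathbb E_0[\varphi(\omega)\,b_u\mathbf 1_{V=v}].$$
Using $P\ge(1-\rho)P_0$, then Jensen's inequality, and then (4), we obtain
$$\begin{aligned}
\mathbb E\big[\mathbb E[c_u\mid V]^2\big]
&\le\frac{\rho^2}{1-\rho}\,\mathbb E_0\big[\mathbb E_0[\varphi(\omega)b_u\mid V]^2\big]\\
&\le\frac{3\rho^2\varepsilon^2}{1-\rho}\,\mathbb E_0\big[\mathbb E_0[b_u\mid\omega,V]^2\big]\\
&\le\frac{6\rho^2\varepsilon^2}{1-\rho}\,I_{P_0}(b_u;\sigma\mid\omega,b_{<u}).
\end{aligned}$$
The last step also uses that $b_u$ is independent of $(\omega,b_{<u})$.

Now average over $a_{-u}$. The event $a_u=0$ has probability $1-\rho$, so the average of the last information term is at most
$$\frac{I(b_u;\sigma\mid\omega,b_{<u},a)}{1-\rho}=\frac{I(b_u;\sigma\mid\omega,b_{<u})}{1-\rho}.$$
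Substitute into (5), sum by the chain rule, and use $(1-\rho)^{-2}\le4$. ∎

**Proof of Theorem 6.2.** Let the algorithm have memory $s$. If it has a public random string, condition every information quantity below on that string. The intruder sees the string, so the privacy guarantee holds for almost every value of it.

*Step 1: the stream.* Put $\rho=200\alpha\le1/2$, $R=\lfloor\log_2(1/\rho)\rfloor$ and $N=\lceil\max\{n_0,B\}\rceil$. Choose disjoint blocks of users $\mathcal U_1,\dots,\mathcal U_R$, of sizes $B_i=2^iN$. Their total size is at most $2N/\rho$.

For each user in these blocks, draw independently a bit $x_u\sim\mathrm{Bernoulli}(\rho)$ and uniform signs $y'_u,y''_u$. Put $y_u=y'_uy''_u$, and let $y^{(i)}$ be the restriction of $y$ to $\mathcal U_i$.

A *pass* over a set of users has one position per user, holding either that user or $\bot$. The stream is built as follows.

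- An initial pass over all blocks contains $u$ when $x_u=1$. Let $\omega=\sigma_0$ be the state after it.
- Rounds $i=1,\dots,R$ follow. Round $i$ makes two passes over $\mathcal U_i$. The first contains $u$ when $y'_u=-1$, and the second when $y''_u=-1$. Let $\sigma_i$ be the state after round $i$.

*Test $i$* stops this stream after round $i$. It then makes one more pass over $\mathcal U_i$, containing $u$ when a sign $z_u$ equals $-1$, and pads with $\bot$ to length $T$. At most $8N/\rho\le\min\{U,T\}$ positions precede the padding.

*Step 2: accuracy forces information.* Consider two laws for $z$ in test $i$.

- Under the *null* law, $z$ is uniform and independent of everything else.
- Under the *planted* law, the $z_u$ are conditionally independent, with means $y_u(x_u-\rho)/(1-\rho)$.

Under the planted law, $z$ is still uniform. The null law of $(z,\sigma_i)$ is therefore the product of the planted marginals.

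A user in $\mathcal U_i$ is absent exactly when $x_u=0$ and $y'_u=y''_u=z_u=1$. This has probability $(1-\rho)/8$ under the null law and $(1-2\rho)/8$ under the planted law. So the two means of $n$ differ by $\rho B_i/8$.

Under either law, $n$ is a sum of independent indicators. Blocks up to $i$ contribute at most $2B_i$ to its mean, and later blocks at most $2N\le B_i$. Bernstein's inequality gives
$$\Pr\big[\,|n-\mathbb En|>\rho B_i/32\,\big]\le2\exp(-\rho^2B_i/7168)\le\beta.$$
Outside this event, $\max\{n,n_0\}\le4B_i$, so an accurate output has error at most $\rho B_i/50$.

Since $1/32+1/50<1/16$, comparing the output with the midpoint of the two means identifies the law, with error at most $2\beta$ under each. The output is generated from $(z,\sigma_i)$ in the same way under both laws. By data processing, under the planted law,
$$I(z;\sigma_i)\ge(1-4\beta)\log\frac{1-2\beta}{2\beta}\ge0.3\log\frac1\beta.$$

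Apply Lemma 6.1 with $a=x|_{\mathcal U_i}$, message $\omega$, $b=y^{(i)}$, $\sigma=\sigma_i$ and $c=z$. The message is private in $a$, because it is a mixture of private mechanisms over the other blocks' bits. The state $\sigma_i$ is generated from $(\omega,y^{(i)})$ with fresh coins. These coins include the earlier rounds and the choice of $(y',y'')$ given $y^{(i)}$. We conclude that
$$0.3\log\frac1\beta\le24\rho^2\varepsilon^2\,I(y^{(i)};\sigma_i\mid\omega). \tag{6}$$

*Step 3: the state alone says little about $y^{(i)}$.* Apply Lemma 6.1 again, with $1/2$ in place of $\rho$. Take $a_u=(1+y'_u)/2$ and $b=y''$ on $\mathcal U_i$, and let the message be the state between the two passes of round $i$. Then $c=y^{(i)}$. Since $\sigma_i$ has entropy at most $s$,
$$I(y^{(i)};\sigma_i)\le6\varepsilon^2s. \tag{7}$$

*Step 4: the remaining information uses up $\omega$.* The vector $y^{(i)}$ is independent of $(\omega,\sigma_{i-1})$. Hence
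$$I(y^{(i)};\sigma_i\mid\omega)=I(y^{(i)};\sigma_i,\omega)=I(y^{(i)};\sigma_i)+I(y^{(i)};\omega\mid\sigma_i).$$
The state $\sigma_i$ is generated from $(\sigma_{i-1},y^{(i)})$ with fresh coins, so
$$I(y^{(i)};\omega\mid\sigma_i)=I(\omega;\sigma_i,y^{(i)})-I(\omega;\sigma_i)\le I(\omega;\sigma_{i-1})-I(\omega;\sigma_i).$$
These differences telescope to at most $I(\omega;\sigma_0)\le s$. Summing (6) over $i$ and using (7) gives
$$0.3\,R\log\frac1\beta\le24\rho^2\varepsilon^2\,(6R\varepsilon^2+1)\,s.$$
Since $\rho=200\alpha$ and $R=\Theta(\log\frac1\alpha)$, this yields $s=\Omega\big(\varepsilon^{-2}B\min\{\log\frac1\alpha,\ \varepsilon^{-2}\}\big)$. ∎
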